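# Nearest Quantum State Identification for Pure and Bounded-Rank Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Given copies of $K$ unknown $d$-dimensional quantum states, which of them is nearest in trace distance to a known target? Yu, Chen, Wu, Xie and Li left this question open in their work on identifying the purest state. We determine how its sample complexity grows with $d$ when the target has a fixed nonzero spectrum and the accuracy $\varepsilon$ is a small constant.

Coherent measurements need a number of copies independent of $d$. For adaptive incoherent measurements, we prove that the exponent of $d$ is below $1$ for every fixed $\varepsilon$, but tends to $1$ as $\varepsilon\to0$. The exponent is

$$1-\frac{1+o(1)}{\log_2\ln(1/\varepsilon)}\ \text{ for a pure target},\qquad 1-\frac{3+o(1)}{\log_2(1/\varepsilon)}\ \text{ for a mixed target}.$$

For a pure target the complexity is $\Theta(Kd^{b/(b+1)})$, with $b$ an integer, on explicit intervals of $\varepsilon$. These intervals have asymptotic density one on the scale $\ln\ln(1/\varepsilon)$. The proof also shows that estimating $\langle\psi|\rho^k|\psi\rangle$, for known $\psi$, fixed $k\ge2$ and sufficiently small constant error, takes $\Theta(d^{b/(b+1)})$ single-copy measurements, where $b=\lfloor\log_2k\rfloor$.

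## 1 Introduction

Suppose that several noisy devices are meant to prepare the same known state, and that we must choose one of them. Yu et al. [YCW+25] posed such choices as best arm identification problems and studied the case where states are ranked by purity. Purity does not say whether a device prepares the intended state. Trace distance does, since it bounds the change in the outcome probabilities of every later experiment. Identifying the nearest state in trace distance is one of the open problems of [YCW+25].

For a pure target $\psi$ the problem looks easy. The fidelity $F=\langle\psi|\rho|\psi\rangle$ can be estimated by a two-outcome measurement at a cost independent of the dimension, and it confines the trace distance to $[1-F,\sqrt{1-F}]$. With coherent measurements, the trace distance itself can be estimated from $\Theta(1/\varepsilon^2)$ copies [LWY26]. We show that single-copy measurements at small constant accuracy need a number of copies that is nearly linear in the dimension $d=2^n$ of an $n$-qubit system.

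Our contributions are as follows.

**Problem Model.** Write $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

**Problem 1.1 (Nearest quantum state identification, NQSI).** A state $\sigma$ on $\mathbb C^d$ is known, and states $\rho_1,\dots,\rho_K$ are unknown, with $K\ge2$. In each of at most $N$ rounds, the learner picks an index and measures one copy of that state with an arbitrary POVM. Both choices may depend on all earlier outcomes. The learner succeeds if it outputs an index $i$ with $D(\rho_i,\sigma)\le\min_jD(\rho_j,\sigma)+\varepsilon$.

Let $N^\star$ be the least budget that allows success with probability at least $2/3$ on every input. Throughout, $\varepsilon$ and the nonzero spectrum of $\sigma$ are fixed while $d\to\infty$. Implicit constants may depend on them, but not on $d$ or $K$.

**Sample Complexity.** Our main results are the next two theorems.

**Theorem 1.2 (Pure target).** *Let $\sigma$ be pure, let $b\ge1$ be an integer, and put $L=2^b$. If*

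$$8L^{2-2L}<\varepsilon\le\big(128(b+1)L\big)^{-L},$$

*then $N^\star=\Theta(Kd^{b/(b+1)})$. This interval is nonempty for every $b\ge11$.*

*For every sufficiently small $\varepsilon$ there are integers $b_-\le b_+\le b_-+1$ such that*

$$\Omega\big(Kd^{b_-/(b_-+1)}\big)\le N^\star\le O\big(Kd^{b_+/(b_++1)}\big),\qquad b_\pm=\Big\lfloor\log_2\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}+o(1)\Big\rfloor\ \text{ as }\varepsilon\to0 .$$

**Theorem 1.3 (Mixed target).** *Let $\sigma$ have rank $r\ge2$ and second largest eigenvalue $s$, and let $b$ be an integer.*

- *If $b\ge5$ and $\varepsilon\ge18rb^28^{-b}$, then $N^\star=O(Kd^{b/(b+1)})$.*
- *If $b\ge1$ and $\varepsilon\le s8^{-b}/(128(b+1))$, then $N^\star=\Omega(Kd^{b/(b+1)})$.*

*As $\varepsilon\to0$, the best $b$ in each bound is $\frac13\log_2(1/\varepsilon)+O(\ln\ln(1/\varepsilon))$.*

Without the factor $K$, the same bounds hold for estimating $D(\rho,\sigma)$ to additive error $\varepsilon$. The exponents $b/(b+1)$ come from the following result.

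**Theorem 1.4 (Moments at a known vector).** *Fix $k\ge2$, put $b=\lfloor\log_2k\rfloor$, and fix an additive error of at most $(128(b+1)k)^{-k}$. For a known unit vector $\psi$, estimating $\langle\psi|\rho^k|\psi\rangle$ with success probability $2/3$ takes $\Theta(d^{b/(b+1)})$ adaptive single-copy measurements.*

**Algorithms.** We adapt the recursive state filtering of Liu [Liu26] so that it carries the known vectors into each filtered space. With $b$ filters we reach all moments of order below $2^{b+1}$. These moments determine $2^b$ steps of the Lanczos method for $\sigma-\rho$, which approximate the trace distance.

**Lower Bound.** Our hard states are built from a cycle of random vectors that passes through $\psi$. A phase on the cycle changes the trace distance. By symmetry, the derivative of the log-likelihood in this phase can be computed from either half of the cycle, while each measurement touches only one half. This gives a recursion for the Fisher information that holds for all adaptive POVMs. It also gives a stronger nonadaptive bound, so adaptivity saves a power of $d$ for every sufficiently small $\varepsilon$.

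**Structure of the paper.** Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 give the incoherent upper and lower bounds. Section 6 treats coherent measurements, and Section 7 lists open problems. The appendices contain the full proofs.

## 2 Related Work

**Quantum learning and testing.** Single-copy purity estimation needs $\Theta(\sqrt d)$ copies at constant error [CCHL21, ALL22]. Li et al. [LLT+26] found its optimal dependence on the error and solved fixed-confidence purest state identification up to logarithmic factors. Trace distance estimation has been studied with coherent access in [LWY26, CGW26, Pat26]. Fidelity estimation to a known state is treated in [FL11, Wan26]. We know of no earlier determination of the single-copy complexity of estimating trace distance to a known pure state.

The closest work is [Liu26]. It proves that estimating $\mathrm{Tr}(\rho^k)$ to small constant error takes $\Theta(d^{h/(h+1)})$ adaptive single-copy measurements, with $h=\lceil\log_2k\rceil$. The same holds for $\mathrm{Tr}(O\rho^k)$ in the worst case over bounded $O$. Theorem 1.4 shows that a rank-one $O$ is polynomially easier unless $k$ is a power of two. The lower bound of [Liu26] does not apply to NQSI, because a unitarily invariant random state is typically at distance $1-o(1)$ from any target of fixed rank.

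We take several ideas from [Liu26]:

- recursive filtering;
- weak Gaussian signals added to the maximally mixed state;
- interpolation between ensembles with matching moments;
- a martingale recursion that halves a length;
- a stopped Golden–Thompson argument.

That paper expands the likelihood in cycles and works on the event that the sum of the outcome projectors is bounded. In our ensembles the known vector is a phase reference, so the posterior mean can become large and outcomes can accumulate in one direction. We instead use the splitting identity (C.1) and a log-concave truncation of the posterior. The Fisher information of a complete adaptive transcript, and a reduction that caps the copies of one candidate, also appear in [LLT+26].

**Classical best arm identification and Krylov methods.** We use median elimination [EMM06] to pass from estimation to selection. Our polynomial approximations follow the classical convergence analysis of the Lanczos method [Saa80], combined with the constraint $\mathrm{Tr}\rho=1$.

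## 3 Preliminaries and Notations

| Notation | Description |
|---|---|
| $d,\ K,\ N$ | dimension, number of candidates, total number of copies |
| $\sigma,\ r,\ s$ | the target, its rank, its second largest eigenvalue |
| $\psi_1,\dots,\psi_r$ | orthonormal eigenvectors of $\sigma$, in order of decreasing eigenvalue; $\psi=\psi_1$ |
| $\lvert x\rvert,\ \lVert X\rVert,\ \lVert X\rVert_F$ | Euclidean, operator and Frobenius norms |

A standard Gaussian vector in $\mathbb C^d$ has density $\pi^{-d}e^{-|z|^2}$.

**Trace distance.** The matrix $\sigma-\rho$ has at most $r$ positive eigenvalues. Their sum is

$$D(\rho,\sigma)=\max_{0\preceq P\preceq I}\mathrm{Tr}\,P(\sigma-\rho).\tag{1}$$

We call the numbers $\psi_a^\dagger\rho^j\psi_c$, for $a,c\le r$, the *target moments* of order $j$.

**Quantum measurement.** Every POVM can be simulated by a rank-one POVM followed by classical post-processing; see [CCHL21]. We describe a rank-one POVM by a probability measure $\mu$ on unit vectors with $\mathbb E_\mu vv^\dagger=I/d$. On a state $\rho$, its outcome has density $d\,v^\dagger\rho v$ with respect to $\mu$. A protocol is *nonadaptive* if its random seed determines all its choices of states and POVMs.

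## 4 Algorithm for NQSI with incoherent measurement

It is convenient to allow unnormalized states. A *source* is a matrix $\rho\succeq0$. Running it for time $T$ delivers a $\mathrm{Poisson}(T\,\mathrm{Tr}\rho)$ number of copies of $\rho/\mathrm{Tr}\rho$.

For a known matrix $F$, we can run the source $F^\dagger\rho F$ for time $T$ by running $\rho$ for time $\|F\|^2T$. We apply to each copy an instrument with Kraus operator $F^\dagger/\|F\|$ and discard the copy on the other outcome. Any sequence of such filters followed by a POVM is a single-copy measurement.

Algorithm 1 estimates $u^\dagger\rho(A\rho)^{k-1}w$, where $u$, $w$ and $A=A^\dagger$ are known. It replaces the factors $\rho$ in odd positions by a classical estimate, and absorbs that estimate into a filter.

**Algorithm 1: $\mathrm{Est}(\rho,A,u,w,k)$ for a source on $\mathbb C^d$.**

1. Put $b=\lfloor\log_2k\rfloor$ and $T=Md^{b/(b+1)}$, where $M\ge1$ is a large constant.
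2. If $k=1$, write $wu^\dagger=O_1+iO_2$ with $O_1,O_2$ Hermitian. Measure each for time $T$, obtaining outcome sums $X_1,X_2$, and return $(X_1+iX_2)/T$.
3. Otherwise run the source for time $T$. Measure each copy with the POVM $\{zz^\dagger\pi^{-d}e^{-|z|^2}dz\}$, obtaining $z_1,\dots,z_m$. Draw independent standard Gaussian vectors $z_1',\dots,z_m'$.
4. Put $G=T^{-1/2}[z_1,\dots,z_m,z'_1,\dots,z'_m]$, $S=\mathrm{diag}(I_m,-I_m)$ and $F=[AG,\ w]$.
5. Put $A'=S\oplus0$ and $u'=(SG^\dagger u,0)$. Put $w'=(SG^\dagger w,0)$ if $k$ is odd, and $w'=(0,\dots,0,1)$ if $k$ is even.
6. Return $\mathrm{Est}(F^\dagger\rho F,A',u',w',\lfloor k/2\rfloor)$.

**Lemma 4.1.** *Fix $k\ge1$, $B\ge1$ and $\alpha,\delta>0$, and put $b=\lfloor\log_2k\rfloor$. Suppose that $\mathrm{Tr}\rho,\ |u|^2,\ |w|^2\le B$ and $\|A\|\le1$. With suitable constants and a time limit of $C(k,B,\alpha,\delta)\,d^{b/(b+1)}$, Algorithm 1 estimates $u^\dagger\rho(A\rho)^{k-1}w$ within $\alpha$ with probability at least $1-\delta$.*

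*Proof Sketch.* The matrix $GSG^\dagger$ is an unbiased estimate of $\rho$. Between two matrices of bounded Frobenius norm, its error is $O(T^{-1/2})$. The filtered source has dimension $O(T)$ and runs $O(d/T)$ times more slowly. The total time is therefore $O(T+(d/T)T^{(b-1)/b})$. Appendix B.1 has the details. ∎

Next we bound the error of recovering the distance from moments. Define

$$\varepsilon_L=\begin{cases}8L^{2-2L},& r=1,\ L\ge2,\\ 37\,r\,L^{-3}\ln^2L,& r\ge2,\ L\ge32\text{ even}.\end{cases}$$

**Lemma 4.2.** *For every $\alpha>0$ there is $\alpha'>0$, depending only on $r,L,\alpha$, with the following property. If the target moments of two states $\rho,\rho'$ agree within $\alpha'$ at all orders up to $2L-1$, then $|D(\rho,\sigma)-D(\rho',\sigma)|\le\varepsilon_L+\alpha$.*

*Proof Sketch.* An eigenvector of $\sigma-\rho$ with eigenvalue $\lambda>0$ satisfies $x=(\lambda+\rho)^{-1}\sigma x$. We approximate the inverse by a polynomial of degree less than $L$, using the fact that $\rho$ has few large eigenvalues. See Appendix B.2. ∎

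**Theorem 4.3.** *Let $L=2^b$ be such that $\varepsilon_L$ is defined, and let $\varepsilon>\varepsilon_L$ and $\delta\le1/3$. Then NQSI can be solved with probability at least $1-\delta$ using $C(r,b,\varepsilon)\,Kd^{b/(b+1)}\ln(1/\delta)$ incoherent measurements.*

*Proof.* Put $\alpha=(\varepsilon-\varepsilon_L)/4$ and take $\alpha'$ from Lemma 4.2. Apply Lemma 4.1 with $A=I$, and cap the Poisson number of copies using Markov's inequality. With $O(d^{b/(b+1)})$ copies, this estimates all target moments of order at most $2L-1$ within $\alpha'/2$, except with probability $\alpha$.

Let $\widehat D$ be the minimum of $D(\rho',\sigma)$ over states $\rho'$ whose moments are within $\alpha'/2$ of these estimates. Put $\widehat D=0$ if there is no such state. When the estimates are accurate, $D(\rho,\sigma)-\varepsilon_L-\alpha\le\widehat D\le D(\rho,\sigma)$. Since $\widehat D\in[0,1]$,

$$D(\rho,\sigma)-\varepsilon_L-2\alpha\le\mathbb E\widehat D\le D(\rho,\sigma)+\alpha .$$

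Run median elimination (Theorem A.4) with accuracy $\alpha$, treating each evaluation of $\widehat D$ as one sample. The selected state is within $\varepsilon_L+4\alpha=\varepsilon$ of optimal. ∎

## 5 Lower bound for NQSI with incoherent measurement

### 5.1 Problem reduction

Fix integers $k,q\ge2$ and put $\Lambda=128q$. Let $\gamma$ be the standard Gaussian law on $\mathbb C^d$ conditioned on $|g|^2\le2d$. Draw $g_1,\dots,g_{k-1}$ independently from $\gamma$, and set

$$g_0=\sqrt d\,\psi,\qquad g_k=e^{i\theta}\sqrt d\,\psi,\qquad h_e=g_{e-1}-g_e\quad(1\le e\le k).$$

We call the indices $e$ *edges*. Since $|h_e|^2\le8d$, the following matrices are states:

$$\tau_e=\frac{h_eh_e^\dagger}{\Lambda d}+\Big(1-\frac{|h_e|^2}{\Lambda d}\Big)\frac Id,\qquad\omega_\theta=\frac1k\sum_{e=1}^k\tau_e .$$

**Problem 5.1 (Phase certification).** The vectors $g_j$ are drawn once and hidden. In each of $m$ rounds, the learner picks an edge $e$ and measures one copy of $\tau_e$. It must decide whether $\theta=0$ or $\theta=\pi$.

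For a pure target put $\rho_\theta=\omega_\theta$. For a mixed target put $a=4s/(k^2\Lambda)$ and

$$\rho_\theta=\big(\sigma-a\psi\psi^\dagger-(s-a)\psi_2\psi_2^\dagger\big)+s\,\omega_\theta .$$

The bracket is a known positive semidefinite matrix of trace $1-s$. In both cases, a learner in Problem 5.1 can simulate a measurement of $\rho_\theta$ using at most one round. Define

$$\Delta(k,q)=\begin{cases}(128qk)^{-k},&r=1,\\ s/(128qk^3),&r\ge2.\end{cases}$$

**Lemma 5.2.** *As $d\to\infty$, the distances $D(\rho_0,\sigma)$ and $D(\rho_\pi,\sigma)$ converge in probability to constants $D_0,D_\pi$ with $D_0-D_\pi\ge3\Delta(k,q)$. The moments $\psi^\dagger\omega_\theta^k\psi$, for $\theta=0,\pi$, converge in probability to constants that differ by $4(k\Lambda)^{-k}$.*

*Proof Sketch.* The low-rank part of $\omega_\theta$ approaches a multiple of the Laplacian of a $k$-cycle, with phase $\theta$ on one edge. Appendix C.1 computes the gaps. ∎

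**Lemma 5.3.** *Let $\mathcal E_{\rm near}$ and $\mathcal E_{\rm far}$ be distributions on states. Suppose that every state of the first is nearer to $\sigma$, by more than $\varepsilon$, than every state of the second. Suppose also that, for every incoherent protocol on $m$ copies of one random state, the two transcript laws are within total variation distance $1/12$. Then NQSI needs $N\ge Km/12$. The same implication holds within the class of nonadaptive protocols.*

*Proof.* Fix an algorithm with budget $N$. Let $E_i$ be the event that it outputs $i$ or requests more than $m$ copies of state $i$. When all $K$ states are drawn independently from $\mathcal E_{\rm far}$, we have $\sum_i\Pr(E_i)\le1+N/m$. Hence $\Pr(E_i)\le\frac12+\frac N{Km}$ for some $i$.

If state $i$ is instead drawn from $\mathcal E_{\rm near}$, it is the only correct answer, so $\Pr(E_i)\ge2/3$. By simulating the other states, we can decide whether $E_i$ occurs using $m$ copies of state $i$. Thus $\frac23-\frac1{12}\le\frac12+\frac N{Km}$. ∎

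### 5.2 Random quantum state phase certification

Let $P_\theta$ be the law of the transcript in Problem 5.1, averaged over the hidden vectors.

**Theorem 5.4.** *For $d\ge d_0(k,q)$, we have $\mathrm{TV}(P_0,P_\pi)\le0.08$ in each of the following cases.*

1. *The protocol is adaptive, $b\ge1$, $k\ge2^b$, $q=b+1$ and $m\le d^{b/(b+1)}/30$.*
2. *The protocol is nonadaptive, $q=k$ and $m\le d^{1-1/k}/30$.*

*Proof Sketch.* For an interval $\mathcal I$ of edges, let $S_{\mathcal I}$ be the score for the relative phase of its two end vectors. If $\mathcal I$ is split into $\mathcal I'$ and $\mathcal I''$, then $S_{\mathcal I}$ is the posterior mean of $S_{\mathcal I'}$, and also of $S_{\mathcal I''}$.

A measurement in $\mathcal I'$ leaves $S_{\mathcal I''}$ unchanged, so it moves $S_{\mathcal I}$ only by updating the posterior. Outside a negligible event, that posterior is strongly log-concave. It follows that one outcome explains at most a fraction $1/d$ of the variance of any function of the hidden vectors. Therefore

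$$\mathbb ES_{\mathcal I}^2\le\frac md\big(\mathbb ES_{\mathcal I'}^2+\mathbb ES_{\mathcal I''}^2\big)+\frac1d .$$

After $b$ halvings, the Fisher information is at most $m(2m/d)^b+b/d$. Appendices C.2–C.4 give the proof. ∎

### 5.3 Sample complexity lower bound

**Theorem 5.5.** *For all sufficiently large $d$ and all $K\ge2$, the following hold.*

1. *If $b\ge1$ and $\varepsilon\le\Delta(2^b,b+1)$, then $N^\star\ge Kd^{b/(b+1)}/400$.*
2. *If $k\ge2$ and $\varepsilon\le\Delta(k,k)$, then every nonadaptive algorithm needs at least $Kd^{1-1/k}/400$ copies.*

*Proof.* Use $(k,q)=(2^b,b+1)$ in part 1 and $q=k$ in part 2. Condition each of the ensembles $\rho_\pi,\rho_0$ on its distance being within $\Delta(k,q)/3$ of the limit in Lemma 5.2. The two sets of distances are then more than $2\varepsilon$ apart. The conditioning changes each transcript law by $o(1)$ in total variation. Apply Theorem 5.4 and Lemma 5.3 with $m=\lfloor d^{1-1/q}/30\rfloor$. ∎

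Since the gap exceeds $2\varepsilon$, the same ensembles give the lower bounds for estimating $D(\rho,\sigma)$. The bounds also persist when all candidates are close to the target. Replacing $\rho_\theta$ by $(1-p)\sigma+p\rho_\theta$ multiplies every distance by $p$, so they hold at accuracy $p\varepsilon$ for candidates within distance $p$ of $\sigma$.

*Proof of Theorems 1.2–1.4.* The explicit bounds in Theorems 1.2 and 1.3 follow from Theorems 4.3 and 5.5, since $37\ln^22<18$. The interval in Theorem 1.2 is nonempty when $(L/(128(b+1)))^L>8L^2$, which holds for $b\ge11$.

For a pure target put $\kappa=\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. Taking logarithms, the lower bound applies when $2^b\le(1+o(1))\kappa$, and the upper bound applies when $2^{b+1}>(1+o(1))\kappa$. This gives $b_\pm$. The asymptotics in Theorem 1.3 also follow by taking logarithms.

The upper bound in Theorem 1.4 is Lemma 4.1. By Lemma 5.2, an estimator with the stated error would give $\mathrm{TV}(P_0,P_\pi)\ge1/3-o(1)$. Theorem 5.4 then gives the lower bound. ∎

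## 6 NQSI with coherent measurement

For pure targets, dimension-free estimation with coherent measurements is due to [LWY26]. Lemma 4.2 gives a short argument for every fixed rank, and bounds how many copies must be measured together.

**Theorem 6.1.** *If $\varepsilon>\varepsilon_L$ and $\delta\le1/3$, then NQSI can be solved with probability at least $1-\delta$ from $C(r,L,\varepsilon)K\ln(1/\delta)$ copies, measuring at most $2L-1$ copies jointly.*

*Proof.* Let $\Pi_j$ be the cyclic shift of $j$ copies. As in [EAO+02],

$$\psi_a^\dagger\rho^j\psi_c=\mathrm{Tr}\big[(\psi_c\psi_a^\dagger\otimes I)\,\Pi_j\,\rho^{\otimes j}\big].$$

The operator multiplying $\rho^{\otimes j}$ has norm one. Measuring its Hermitian and anti-Hermitian parts estimates the moment at a cost independent of $d$. Continue as in Theorem 4.3. ∎

For a pure target, joint measurements on $O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$ copies therefore remove all dependence on $d$.

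## 7 Conclusion and Outlook

For a target of fixed rank, ranking by fidelity has a single-copy cost independent of $d$, and ranking by purity costs order $\sqrt d$ per state. At small fixed accuracy, ranking by trace distance costs nearly $d$ per state, even for a pure target. The exponent approaches $1$ at different rates for pure and mixed targets.

Several questions remain. Between the intervals of Theorem 1.2 our bounds on $b$ differ by one, and for mixed targets they differ by $O(\ln\ln(1/\varepsilon))$. The exact transition points are unknown, and our intervals begin only at very small $\varepsilon$. We have not optimized the dependence of the prefactors on $\varepsilon$, or the classical running time. It would also be useful to have lower bounds for measurements on a fixed number of copies at a time, and to treat targets whose rank grows with $d$.

## References

- [ALL22] A. Anshu, Z. Landau, Y. Liu. Distributed quantum inner product estimation. STOC 2022.
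- [AW02] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. IEEE Trans. Inf. Theory 48, 2002.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- [CCHL21] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS 2021.
- [CGW26] Z. Chen, M. Gao, Q. Wang. Optimal trace distance estimation. arXiv:2611.32530.
- [EAO+02] A. Ekert, C. Alves, D. Oi, M. Horodecki, P. Horodecki, L. Kwek. Direct estimations of linear and nonlinear functionals of a quantum state. Phys. Rev. Lett. 88, 2002.
- [EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7, 2006.
- [FL11] S. Flammia, Y.-K. Liu. Direct fidelity estimation from few Pauli measurements. Phys. Rev. Lett. 106, 2011.
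- [Liu26] Z. Liu. Optimal single-copy estimation of quantum state moments: the power of adaptivity. arXiv:2609.37781.
- [LLT+26] Z. Li, M. Liu, C. Tian, S. Qin, J. C. S. Lui. Optimal sample complexity of purity estimation and purest state identification with limited quantum memory. arXiv:2611.36429.
- [LWY26] Y. Liu, Q. Wang, Z. Yu. On estimating operator norm distance, with optimal trace distance estimation when one state is pure. arXiv:2607.03905.
- [Pat26] D. Patel. Optimal quantum algorithms for estimating trace distance and related distinguishability measures. arXiv:2612.00833.
- [Saa80] Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. SIAM J. Numer. Anal. 17, 1980.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- [Wan26] Q. Wang. Estimating fidelity to a reference quantum state. arXiv:2606.26034.
- [YCW+25] Y. Yu, H. Chen, J. Wu, W. Xie, X. Li. Purest quantum state identification. arXiv:2502.14334.

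## A Auxiliary tools

**Theorem A.1 (Brascamp–Lieb, Bakry–Émery; see [BGL14]).** Let a probability measure $\nu$ have density proportional to $e^{-V}$ on a convex subset of Euclidean space, with $\nabla^2V\succeq I$ there. Then $\mathrm{Var}_\nu F\le\mathbb E_\nu|\nabla F|^2$ for smooth real $F$. If $F$ is $c$-Lipschitz, then $\nu(|F-\mathbb E_\nu F|>u)\le2e^{-u^2/(2c^2)}$.

**Theorem A.2 (Golden–Thompson; see [AW02]).** For Hermitian $X,Y$, we have $\mathrm{Tr}\,e^{X+Y}\le\mathrm{Tr}(e^Xe^Y)$.

**Theorem A.3 (see [Ver18]).** A $d\times m$ matrix $X$ with independent standard Gaussian entries satisfies $\mathbb E\|X\|^2\le C(d+m)$ for an absolute constant $C$.

**Theorem A.4 (Median elimination [EMM06]).** Given $K$ distributions on $[0,1]$ and $\delta\le1/3$, a budget of $O(K\alpha^{-2}\ln(1/\delta))$ samples suffices to find, with probability at least $1-\delta$, one whose mean is within $\alpha$ of the smallest mean.

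## B Proofs for the algorithm

### B.1 Proof of Lemma 4.1

We use induction on $b$. For $k=1$, each $X_j/T$ has mean $\mathrm{Tr}(\rho O_j)$ and variance $\mathrm{Tr}(\rho O_j^2)/T\le B^3/T$. A constant time suffices.

Let $k\ge2$. Put $\hat\rho=GSG^\dagger$ and $\rho'=F^\dagger\rho F$. Then $FA'F^\dagger=A\hat\rho A$ and $Fu'=A\hat\rho u$. Also $Fw'=A\hat\rho w$ for odd $k$, and $Fw'=w$ for even $k$. Hence

$$W'=u'^\dagger\rho'(A'\rho')^{\lfloor k/2\rfloor-1}w'$$

is the product $W=u^\dagger\rho(A\rho)^{k-1}w$ with the first, third, fifth, … factors $\rho$ replaced by $\hat\rho$.

**Accuracy.** The outcomes $z_i$ form a Poisson process with intensity $T\,z^\dagger\rho z$ relative to the standard Gaussian law. Thus

$$\mathbb E\,T^{-1}\sum_iz_iz_i^\dagger=(\mathrm{Tr}\rho)I+\rho,\qquad\mathbb E\,T^{-1}\sum_iz'_iz_i'^\dagger=(\mathrm{Tr}\rho)I .$$

In particular, $\mathbb E\hat\rho=\rho$ and $\mathbb EGG^\dagger\preceq3BI$.

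Let $\Sigma=A\rho A+uu^\dagger+ww^\dagger$, so that $\mathrm{Tr}\Sigma\le3B$. For a unit vector $x$, Hölder's inequality gives $\mathbb E|x^\dagger z_i|^4\le6$, and the same bound holds for $z_i'$. Hence $\mathbb E(z^\dagger\Sigma z)^2\le6(\mathrm{Tr}\Sigma)^2$ for both kinds of vector. The variance formula for Poisson sums gives

$$\mathbb E\big\|\Sigma^{1/2}(\hat\rho-\rho)\Sigma^{1/2}\big\|_F^2=O(B^3/T).$$

Split each remaining factor $\rho$ in $W'$ as $\rho^{1/2}\rho^{1/2}$. Then $W'$ is a product of blocks $X^\dagger\hat\rho X'$ with $X,X'\in\{u,w,A\rho^{1/2}\}$, followed by $\rho^{1/2}w$ if $k$ is even. Each such $X$ satisfies $XX^\dagger\preceq\Sigma$, so

$$\|X^\dagger(\hat\rho-\rho)X'\|\le\big\|\Sigma^{1/2}(\hat\rho-\rho)\Sigma^{1/2}\big\|,\qquad\|X^\dagger\rho X'\|\le3B^2 .$$

For $M$ large in terms of $k,B,\alpha,\delta$, Markov's inequality now gives $|W'-W|\le\alpha/2$ with probability at least $1-\delta/4$.

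**Cost.** An outcome $z_i$ can be generated as follows. Draw a standard Gaussian vector, pick an eigenvector of $\rho$ with probability proportional to its eigenvalue, and resample that coordinate from the density $\pi^{-1}|\zeta|^2e^{-|\zeta|^2}$. The change has mean square norm $3$.

Given $m$, the matrix $\sqrt T\,G$ is therefore a Gaussian matrix plus a matrix of mean square Frobenius norm $3m$. Since $\mathbb Em\le BT$, Theorem A.3 gives $\mathbb E\|F\|^2=O(B+d/T)$. The bound on $\mathbb EGG^\dagger$ shows that $\mathrm{Tr}\rho'$, $|u'|^2$ and $|w'|^2$ have expectation $O(B^2)$.

By Markov's inequality there is $B'=B'(B,\delta)$ such that, with probability at least $1-\delta/4$,

$$2m+1\le B'T,\qquad\mathrm{Tr}\rho',\ |u'|^2,\ |w'|^2\le B',\qquad\|F\|^2\le B'd^{1/(b+1)} .$$

We have $\lfloor\log_2\lfloor k/2\rfloor\rfloor=b-1$, so the induction hypothesis applies with parameters $B',\alpha/2,\delta/2$. Measured on the original source, the recursive call takes time

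$$O\big(\|F\|^2(2m+1)^{(b-1)/b}\big)=O\big(d^{1/(b+1)}d^{(b-1)/(b+1)}\big)=O\big(d^{b/(b+1)}\big).$$

We abort if this limit would be exceeded. The total failure probability is at most $\delta$. ∎

### B.2 Proof of Lemma 4.2

By symmetry it suffices to prove $D(\rho',\sigma)\ge D(\rho,\sigma)-\varepsilon_L-\alpha$. We may assume $D(\rho,\sigma)>\varepsilon_L$. Put $H=\sigma-\rho$, so that $\|H\|\le1$. Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\rho$, padded with zeros.

Let $Hx=\lambda x$ with $|x|=1$ and $\lambda>0$. For a real polynomial $Q$ of degree at most $L$ with $Q(-\lambda)=1$, put $p(t)=(1-Q(t))/(\lambda+t)$. Then $p$ is a polynomial of degree at most $L-1$. Since $\sigma x=(\lambda+\rho)x$,

$$y:=p(\rho)\sigma x=x-Q(\rho)x.\tag{B.1}$$

We will construct a matrix $Y$ with at most $r$ columns of this form, and a number $c\ge\max(1/4,\|Y\|^2)$, such that

$$\mathrm{Tr}(Y^\dagger HY)/c\ge D(\rho,\sigma)-\varepsilon_L.\tag{B.2}$$

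**Pure target.** Take $\lambda=D(\rho,\sigma)$ and

$$Q(t)=\prod_{j=1}^L\frac{\beta_j-t}{\beta_j+\lambda}.$$

We have $\sum_{j\ge2}\beta_j=1-\beta_1\le1-\psi^\dagger\rho\psi\le\lambda$. The polynomial $Q$ vanishes at $\beta_1,\dots,\beta_L$, and all other eigenvalues lie in $[0,\beta_L]$. The AM–GM inequality and the concavity of $\beta\mapsto\beta/(\beta+\lambda)$ give

$$\|Q(\rho)\|\le\prod_{j=2}^L\frac{\beta_j}{\beta_j+\lambda}\le L^{1-L}=:\zeta\le\frac12 .$$

Thus $|y|\ge1/2$, and $y^\dagger(\lambda-H)y=(y-x)^\dagger(\lambda-H)(y-x)\le2\zeta^2$. This proves (B.2) with $Y=y$ and $c=|y|^2$.

**Mixed target.** Put $\lambda_0=36L^{-3}\ln^2L$, so that $L\lambda_0\le1$ for $L\ge32$. Take orthonormal eigenvectors $x_i$ for the eigenvalues $\lambda_i\ge\lambda_0$ of $H$. There are at most $r$ of them, and $D(\rho,\sigma)-r\lambda_0\le\sum_i\lambda_i\le1$. With $\mathsf T$ the Chebyshev polynomial of degree $L/2$, let

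$$Q_i(t)=\frac{\mathsf T(1-Lt)}{\mathsf T(1+L\lambda_i)}\prod_{j=1}^{L/2}\frac{\beta_j-t}{\beta_j+\lambda_i}.$$

Every eigenvalue of $\rho$ that is not a zero of the product lies in $[0,\beta_{L/2}]\subseteq[0,2/L]$. There, both the product and $\mathsf T(1-Lt)$ have modulus at most $1$. Since $\cosh\sqrt u\le1+u$ on $[0,1]$,

$$\mathsf T(1+L\lambda_i)\ge\tfrac12\exp\big(\tfrac L2\sqrt{L\lambda_0}\big)=L^3/2 .$$

The vectors from (B.1) therefore satisfy $|y_i-x_i|\le\zeta:=2L^{-3}$ and $y_i^\dagger Hy_i\ge\lambda_i-3\zeta$. Take them as the columns of $Y$, and put $c=(1+\sqrt r\,\zeta)^2\ge\|Y\|^2$. Then

$$\mathrm{Tr}(Y^\dagger HY)/c\ge\sum_i\lambda_i-5r\zeta\ge D(\rho,\sigma)-r\lambda_0-10rL^{-3}.$$

This proves (B.2), because $\ln^2L\ge10$.

**Transfer to $\rho'$.** The eigenvalues used above are bounded below in terms of $L$. Hence the coefficients of the polynomials $p$ are bounded in terms of $L$.

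Form $Y'$ by replacing each column $p(\rho)\sigma x$ with $p(\rho')\sigma x$, keeping $p$ and $x$ fixed. The entries of $Y'^\dagger Y'$ and $Y'^\dagger(\sigma-\rho')Y'$ are polynomials of degree at most two in the target moments of $\rho'$ up to order $2L-1$. Their coefficients are bounded in terms of $r$ and $L$. These entries therefore differ from those of $Y^\dagger Y$ and $Y^\dagger HY$ by $O_{r,L}(\alpha')$.

For a suitable $C=C(r,L)$, the matrix $P=Y'Y'^\dagger/(c+C\alpha')$ satisfies $0\preceq P\preceq I$. By (1) and (B.2), $D(\rho',\sigma)\ge D(\rho,\sigma)-\varepsilon_L-O_{r,L}(\alpha')$. Choose $\alpha'$ small. ∎

## C Proof of the lower bound

### C.1 Proof of Lemma 5.2

Put $\eta=1/(k\Lambda)$. The Gram matrix of $\psi,g_1/\sqrt d,\dots,g_{k-1}/\sqrt d$, together with $\psi_2$ in the mixed case, converges in probability to the identity. So there are orthonormal vectors $u_0=\psi,u_1,\dots,u_{k-1}$, orthogonal to $\psi_2$ in the mixed case, such that $\|\omega_\theta-\eta\mathcal L_\theta\|\to0$ in probability. Here

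$$\mathcal L_\theta=\sum_{e=1}^k(u_{e-1}-u_e)(u_{e-1}-u_e)^\dagger,\qquad u_k=e^{i\theta}u_0,\qquad0\preceq\mathcal L_\theta\preceq4I .$$

The matrix $\sigma-\rho_\theta$ and its approximation each have at most two positive eigenvalues. Convergence in operator norm therefore suffices to compute the limit of the trace distance.

**Pure target.** The limit $D_\theta\in(0,1]$ is the top eigenvalue of the $k\times k$ matrix $M_\theta=u_0u_0^\dagger-\eta\mathcal L_\theta$. In $\det(x-M_\theta)$, only the two terms that go around the cycle depend on $\theta$. Their sum is $-2\eta^k\cos\theta$, which also holds for $k=2$ by direct calculation. Hence $\det(D_0-M_\pi)=4\eta^k$. All eigenvalues of $M_\pi$ other than $D_\pi$ lie in $[-4\eta,0]$, so

$$D_0-D_\pi\ge4\eta^k(1+4\eta)^{1-k}\ge4\eta^ke^{-4/\Lambda}\ge3\eta^k .$$

**Mixed target.** Here $a=4s\eta/k$ and

$$D_\theta=s-a+\max\big\{0,\ \lambda_{\max}(a\,u_0u_0^\dagger-s\eta\mathcal L_\theta)\big\}.$$

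The unit vector $k^{-1/2}\sum_{j<k}u_j$ lies in the kernel of $\mathcal L_0$, so $D_0\ge s-a+a/k$. For $\theta=\pi$ we have $\sum_e(u_{e-1}-u_e)=2u_0$. Cauchy–Schwarz then gives $\mathcal L_\pi\succeq(4/k)u_0u_0^\dagger$, so $D_\pi=s-a$. The gap is at least $a/k=4\Delta(k,q)$.

**Moments.** Expand $u_0^\dagger\mathcal L_\theta^ku_0$ over closed walks of length $k$. Only the two walks around the cycle depend on $\theta$, and they contribute $2(-1)^k\cos\theta$. The limits therefore differ by $4\eta^k$. ∎

### C.2 Scores of intervals

From here on, $m\le d^{1-1/q}$ and $d$ is large in terms of $k$ and $q$. We fix $\theta$ and the learner's random seed; all bounds are uniform in both. Round $t$ uses an edge $e_t$ and a rank-one POVM, both determined by the past, and has outcome $v_t$. Given the hidden vectors, the outcome density with respect to $\mu$ is $f_v(h_{e_t})$, where

$$f_v(h)=1+\frac{|v^\dagger h|^2-|h|^2/d}\Lambda,\qquad\frac12+\frac{|v^\dagger h|^2}\Lambda\le f_v(h)\le1+\frac{|v^\dagger h|^2}\Lambda\le d .$$

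For an interval of edges $\mathcal I=\{a+1,\dots,c\}$, define

$$Z_{\mathcal I,t}(g_a,g_c)=\int\prod_{j\le t:\ e_j\in\mathcal I}f_{v_j}(h_{e_j})\prod_{a<i<c}\gamma(dg_i),$$

$$S_{\mathcal I,t}=\partial_\varphi\ln Z_{\mathcal I,t}(g_a,e^{i\varphi}g_c)\big|_{\varphi=0}.$$

Let $\mathcal F_{\mathcal I,t}$ be generated by the first $t$ outcomes and by all $g_i$ with $i\le a$ or $i\ge c$. Given $\mathcal F_{\mathcal I,t}$, the law of the interior vectors $(g_i)_{a<i<c}$ is the normalized integrand above. The integrands are smooth and positive on a compact domain, so we may differentiate under the integral.

**Lemma C.1.** *The process $S_{\mathcal I,t}$ is an $\mathcal F_{\mathcal I,t}$-martingale starting at $0$. For $t\le m$ it satisfies $\mathbb ES_{\mathcal I,t}^2\le m$ and $|S_{\mathcal I,t}|\le d^{3/2}/2$. If $\mathcal I$ is split into nonempty consecutive intervals $\mathcal I',\mathcal I''$, then*

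$$S_{\mathcal I,t}=\mathbb E[S_{\mathcal I',t}\mid\mathcal F_{\mathcal I,t}]=\mathbb E[S_{\mathcal I'',t}\mid\mathcal F_{\mathcal I,t}].\tag{C.1}$$

*Proof.* The score changes only when $e_{t+1}\in\mathcal I$. In that case $Z_{\mathcal I,t+1}/Z_{\mathcal I,t}$ is a probability density in $v_{t+1}$ for every $\varphi$. At $\varphi=0$ it is the true conditional density. Its logarithmic derivative thus has conditional mean zero.

Next,

$$Z_{\mathcal I,t}(x,y)=\int Z_{\mathcal I',t}(x,z)\,Z_{\mathcal I'',t}(z,y)\,\gamma(dz).$$

Differentiating in the phase of $y$ gives the formula with $\mathcal I''$. Both $f_v$ and $\gamma$ are invariant under multiplication by a phase, so $Z(x,e^{i\varphi}y)=Z(e^{-i\varphi}x,y)$ for every interval. Differentiating in the phase of $x$ therefore gives the formula with $\mathcal I'$.

By (C.1), it suffices to prove the two bounds for a single edge. There $h=x-e^{i\varphi}y$, and the increment is $\dot f/f$, with $|\dot f|\le(2|v^\dagger h||v^\dagger y|+8)/\Lambda$. Hence

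$$\dot f^2/f\le8|v^\dagger y|^2/\Lambda+256/\Lambda^2 .$$

Since $|y|^2\le2d$ and $\Lambda\ge256$, the conditional variance $\mathbb E_\mu\dot f^2/f$ is at most $1$, and $(\dot f/f)^2\le d/4$. Summing over at most $m\le d$ rounds proves both bounds. ∎

### C.3 Information in one outcome

Fix an interval $\mathcal I$ with at least two edges. Write $\mathcal F_t=\mathcal F_{\mathcal I,t}$ and $R=\ln d$. We define $\mathcal F_t$-measurable convex sets $\mathcal C_t$ of interior vectors and matrices $H_t$.

Start with $H_0=0$, and let $\mathcal C_0$ be the product of the balls $|g_i|^2\le2d$. Let $\nu_t$ be the posterior given $\mathcal F_t$, conditioned on $\mathcal C_t$. If $e=e_{t+1}\in\mathcal I$, put $\bar h=\mathbb E_{\nu_t}h_e$ and $v=v_{t+1}$, and set

$$\mathcal C_{t+1}=\mathcal C_t\cap\{|v^\dagger(h_e-\bar h)|\le R\},$$

$$H_{t+1}=H_t+\frac{vv^\dagger}{\ell(v)},\qquad\ell(v)=\frac12+\frac{(|v^\dagger\bar h|-R)_+^2}\Lambda .$$

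If $e_{t+1}\notin\mathcal I$, or if $\mathcal C_t$ is null, leave both unchanged.

Let $\mathcal A_t$ be the event that the true interior vectors lie in $\mathcal C_t$ and $\|H_t\|\le16q$. These events decrease in $t$. Given $\mathcal F_t$ and $\mathcal A_t$, the interior vectors have law $\nu_t$.

**Lemma C.2.** *If $\|H_t\|\le16q$ and $\mathcal C_t$ is not null, then $\nu_t$ satisfies the hypothesis of Theorem A.1. Moreover, $\Pr(\mathcal A_m^c)\le d^{-5}$.*

*Proof.* Move the interior vectors along a real line with direction $\xi$, putting $\xi_a=\xi_c=0$. On $\mathcal C_t$, each likelihood factor is at least the number $\ell(v)$ of its round. Thus

$$(\ln f_v)''\le\frac{f_v''}{f_v}\le\frac{2|v^\dagger(\xi_{e-1}-\xi_e)|^2}{\Lambda\,\ell(v)} .$$

The sum over rounds is at most

$$\frac2\Lambda\|H_t\|\sum_{e\in\mathcal I}|\xi_{e-1}-\xi_e|^2\le\frac8\Lambda\|H_t\|\,|\xi|^2\le|\xi|^2 .$$

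The Gaussian prior contributes $-2|\xi|^2$ to the second derivative of the log-density. This proves the first claim.

Now condition on $\mathcal F_t$ and $\mathcal A_t$, and suppose that $e=e_{t+1}\in\mathcal I$. The vector $\tilde h=h_e-\bar h$ is a $\sqrt2$-Lipschitz affine function of the interior vectors. Applying Theorem A.1 to real and imaginary parts gives, for every unit vector $v$,

$$\mathbb E_{\nu_t}|v^\dagger\tilde h|^2\le4,\qquad\nu_t(|v^\dagger\tilde h|>R)\le4e^{-R^2/8}.\tag{C.2}$$

The interior vectors and the next outcome have joint law $f_v(h_e)\,\nu_t(dg)\,\mu(dv)$. Since $f_v\le d$, the probability that the vectors fall outside $\mathcal C_{t+1}$ is at most $4de^{-R^2/8}$.

The outcome has density

$$\bar f_v=\mathbb E_{\nu_t}f_v(h_e)\le1+\frac{|v^\dagger\bar h|^2+4}\Lambda\le R^2\ell(v),$$

where we used $x^2\le2(x-R)_+^2+2R^2$. So the increment $X=vv^\dagger/\ell(v)$ satisfies $0\preceq X\preceq2I$ and $\mathbb EX\preceq R^2I/d$. For $\lambda>0$ it follows that $\mathbb Ee^{\lambda X}\preceq(1+e^{2\lambda}R^2/d)I$.

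Let $\tilde H=\sum_{t<m}\mathbf 1_{\mathcal A_t}(H_{t+1}-H_t)$. On $\mathcal A_t$, its partial sum before round $t+1$ equals $H_t$, which is $\mathcal F_t$-measurable. Applying Theorem A.2 round by round, as in [AW02], gives

$$\mathbb E\,\mathrm{Tr}\,e^{\lambda\tilde H}\le d\exp(me^{2\lambda}R^2/d).$$

Choose $e^{2\lambda}=d^{7/(8q)}$. The right side is at most $2d$ for large $d$, so

$$\Pr(\|\tilde H\|>16q)\le2d\,e^{-16q\lambda}=2d^{-6}.$$

At the first time $\mathcal A_t$ fails, either the vectors leave $\mathcal C_t$ or $\|\tilde H\|>16q$. Hence $\Pr(\mathcal A_m^c)\le4d^2e^{-R^2/8}+2d^{-6}\le d^{-5}$. ∎

**Lemma C.3.** *Condition on $\mathcal F_t$ and $\mathcal A_t$, and suppose that $e_{t+1}\in\mathcal I$. For every bounded real function $Y$ of the interior vectors,*

$$\mathrm{Var}\big(\mathbb E[Y\mid v_{t+1}]\big)\le\mathrm{Var}_{\nu_t}(Y)/d .$$

*Proof.* Write $h=h_{e_{t+1}}$, and normalize $Y$ to have mean $0$ and variance $1$ under $\nu_t$. The left side equals $\mathbb E_\mu[(\mathbb E_{\nu_t}Yf_v)^2/\bar f_v]$. Put

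$$x=\mathbb E_{\nu_t}Y\tilde h,\qquad\Gamma=\mathbb E_{\nu_t}Y\tilde h\tilde h^\dagger,\qquad z=\mathbb E_{\nu_t}Y|h|^2/d .$$

By (C.2), $|x|^2\le4$. For Hermitian $O$, Theorem A.1 and (C.2) give

$$\mathrm{Var}_{\nu_t}(\tilde h^\dagger O\tilde h)\le8\,\mathbb E_{\nu_t}|O\tilde h|^2\le32\|O\|_F^2 .$$

By Cauchy–Schwarz and duality, $\|\Gamma\|_F^2\le32$. Likewise $\mathrm{Var}_{\nu_t}|h|^2\le8\,\mathbb E_{\nu_t}|h|^2\le64d$, so $z^2\le64/d$. Finally,

$$\Lambda\,\mathbb E_{\nu_t}Yf_v=2\,\mathrm{Re}(\bar h^\dagger v\,v^\dagger x)+v^\dagger\Gamma v-z,\qquad\bar f_v\ge\frac12+\frac{|v^\dagger\bar h|^2}\Lambda .$$

The denominator $\bar f_v$ absorbs the possibly large factor $|v^\dagger\bar h|^2$. Therefore

$$\mathbb E_\mu\frac{(\mathbb E_{\nu_t}Yf_v)^2}{\bar f_v}\le\frac3{\Lambda^2}\,\mathbb E_\mu\big[4\Lambda|v^\dagger x|^2+2|\Gamma v|^2+2z^2\big]\le\frac{3(16\Lambda+192)}{\Lambda^2d}\le\frac1d .\qquad∎$$

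### C.4 Proof of Theorem 5.4

Split $\mathcal I$ into $\mathcal I'$ and $\mathcal I''$. Condition on $\mathcal F_t$, suppose that $e_{t+1}\in\mathcal I$, and let $\mathcal J$ be the part that does not contain $e_{t+1}$. Then $Y=S_{\mathcal J,t}=S_{\mathcal J,t+1}$ is a fixed function of the interior vectors. By (C.1),

$$S_{\mathcal I,t}=\mathbb E[Y\mid\mathcal F_t],\qquad S_{\mathcal I,t+1}=\mathbb E[Y\mid\mathcal F_t,v_{t+1}].$$

Let $y_0=\mathbb E_{\nu_t}Y$, or $y_0=0$ if $\Pr(\mathcal A_t\mid\mathcal F_t)=0$. The conditional variance of $S_{\mathcal I,t+1}$ is at most its mean square distance from $y_0$. By Jensen's inequality, this can only increase if we also condition $Y$ on $\mathbf 1_{\mathcal A_t}$. On $\mathcal A_t$ we use Lemma C.3, and on its complement we use $|Y-y_0|^2\le d^3$. Since $\Pr(\mathcal A_t\mid\mathcal F_t)\,\mathbb E_{\nu_t}Y^2\le\mathbb E[Y^2\mid\mathcal F_t]$, we obtain

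$$\mathbb E\big[(S_{\mathcal I,t+1}-S_{\mathcal I,t})^2\mid\mathcal F_t\big]\le\frac1d\,\mathbb E[S_{\mathcal J,t}^2\mid\mathcal F_t]+d^3\Pr(\mathcal A_t^c\mid\mathcal F_t).\tag{C.3}$$

Write $V(\mathcal I)=\mathbb ES_{\mathcal I,m}^2$. Martingale increments are orthogonal, and second moments of martingales increase with time. Summing (C.3) and applying Lemma C.2 gives

$$V(\mathcal I)\le\frac md\big(V(\mathcal I')+V(\mathcal I'')\big)+\frac1d .$$

**Adaptive protocols.** An interval with at least $2^j$ edges splits into two intervals with at least $2^{j-1}$ edges each. Starting from $V\le m$ and using $2m\le d$, induction gives

$$V(\{1,\dots,k\})\le m(2m/d)^b+\frac bd\le\frac2{900}+\frac bd .$$

**Nonadaptive protocols.** Given the seed and the hidden vectors, the outcomes are independent. We may therefore reorder the rounds so that $e_1\le e_2\le\dots\le e_m$. Split $\{1,\dots,c\}$ into $\{1,\dots,c-1\}$ and $\{c\}$. During rounds in the first part, edge $c$ has not yet been measured, so $S_{\{c\},t}=0$. Now (C.3) gives

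$$V(\{1,\dots,c\})\le\frac md\,V(\{1,\dots,c-1\})+\frac1d .$$

Hence $V(\{1,\dots,k\})\le m(m/d)^{k-1}+k/d\le1/900+k/d$.

**Conclusion.** Relative to the transcript law on maximally mixed inputs, $P_\theta$ has density $Z_{\{1,\dots,k\},m}(\sqrt d\,\psi,e^{i\theta}\sqrt d\,\psi)$. Its logarithmic derivative in $\theta$ is $S_{\{1,\dots,k\},m}$. In both cases, for large $d$,

$$\mathrm{TV}(P_0,P_\pi)\le\frac12\int_0^\pi\mathbb E_\theta\big|S_{\{1,\dots,k\},m}\big|\,d\theta\le\frac\pi2\sqrt{\frac2{900}+\frac kd}\le0.08 .\qquad∎$$
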